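# A SHORT PROOF OF THE MEAN SQUARE ERROR BOUND FOR MEDIAN SMOOTHERS

Claude

*Autonomous unpublished manuscript*

Koch's bound for the mean square error of the median smoother in $d$ dimensions is proved by counting the observations above a given level. A single tail inequality, valid at all levels, gives the rate of convergence and the optimal window size. The central limit theorem for the same count gives the exact leading terms of the error, and hence an explicit constant. Examples show that the original statement requires an interior point, a uniform moment bound and, in general, a larger constant.

**1. Introduction.** Consider the regression model

$$Y(y)=T(y)+\varepsilon_y, \tag{1.1}$$

where $y$ runs over a grid of spacing $1/n$ in $[-1,1]^d$, the image $T$ is twice differentiable, and the errors are independent and symmetric but need not be identically distributed. Theorem 4 of Koch (1996) states that the median over a window of $K=(2k+1)^d$ points estimates $T(x)$ with mean square error of order $(k/n)^4+n^{-2}+k^{-d}$. Koch approximates the median by smooth $M$-estimators of the kind studied by Härdle and Gasser (1984). The proof, through three propositions and four lemmas, has to control both this approximation and a random denominator.

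Other analyses of local medians give different conclusions. Truong (1989) obtains the rates belonging to one derivative. Arias-Castro and Donoho (2009) and Brown, Cai and Zhou (2008) work with identically distributed errors and compare the median of the data with that of the noise. This comparison costs $k/n$, whereas $(k/n)^2$ is needed here. Zhao, Wei and Lin (2014) derive the second-order bias in one dimension from a Bahadur representation, with four derivatives and a remainder bounded in probability.

Our aim is a direct proof of Koch's theorem. The closest argument is that of Xia (2019), who centres a sample quantile at the quantile of the averaged distribution function and applies Hoeffding's sub-Gaussian inequality to a count; see also Louati (2025). For the median, the resulting bound does not tend to zero in the far tail, so it cannot be integrated to give a mean square error. We use instead the bound $\{4q(1-q)\}^{K/2}$ for the probability of a majority [Chernoff (1952), Hoeffding (1963)], which we derive in one line. It covers small and large deviations together and leaves one elementary integral. No smoothing, linear representation or coupling of the estimator is needed.

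The ingredients are classical. Normal limits for quantiles of nonidentically distributed variables are treated by Sen (1968), and moments of medians by Chu and Hotelling (1955) and Bickel (1967). The form of the leading bias and variance is familiar from quantile regression [see Jones and Hall (1990) and Zhao, Wei and Lin (2014)]. None of these results is assumed below.

Our statement departs from the printed one in three respects, each forced by a counterexample. The point $x$ is interior, in keeping with Koch's decision to leave edge effects aside. The first absolute moments of the errors are bounded, rather than merely finite. Finally, the numerical factor in the constant is corrected.

Section 2 sets out the model and Section 3 the results. The counterexamples are in Section 4 and the proofs in Section 5.

**2. The image model and the median smoother.** Put $J^d=[-1,1]^d$. Let $f(\cdot;y)$ be the density of $\varepsilon_y$, let $\nabla$ denote differentiation in $y$, and let $\|\cdot\|$ be the Euclidean norm. Fix an interior point $x$ of $J^d$ and write $f_0=f(0;x)$.

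*The image and the noise.* We keep Koch's labels for the assumptions.

A1. The function $T\colon J^d\to\mathbb R$ is twice differentiable and $\nabla^2T$ is bounded.

A2. The errors are independent and centred, and $\sup_y\mathbb E|\varepsilon_y|<\infty$.

A3. The derivatives $\nabla f$ and $\nabla^2f$ exist and are continuous and absolutely integrable.

A4. Each $f(\cdot;y)$ is even and positive at $0$, and $|f(s;y)-f(0;y)|\le L|s|$ for a constant $L$, all $y$ and all $s$ in a neighbourhood of $0$.

Little of A3 is used. The rates need only the differentiability of $f(0;\cdot)$ at $x$. The constant also needs the joint continuity of $\nabla f$ at the point $(0,x)$, which is implicit in (5.16) of Koch (1996).

*The median smoother.* Let $c\in n^{-1}\mathbb Z^d$ be the grid point with $-1/(2n)\le x^{(i)}-c^{(i)}<1/(2n)$ for all $i$. Put

$$W=n^{-1}\{-k,\dots,k\}^d,\qquad K=(2k+1)^d,\qquad h=\frac{2k+1}{2n},$$

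and write $\operatorname{ave}$ for the average over $u\in W$. The window size $k=k(n)$ satisfies

L1. $k\to\infty$.

L2. $k/n\to0$.

Thus $h\sim k/n$, and $c+W\subset J^d$ for large $n$. Since $K$ is odd, the median smoother is uniquely defined by

$$\widehat T_k(x)=\operatorname{med}\{Y(c+u)\colon u\in W\}.$$

Its mean square error is $\mathrm{MSE}\{\widehat T_k(x)\}=\mathbb E\{\widehat T_k(x)-T(x)\}^2$.

*The averaged distribution.* We shall compare $\widehat T_k(x)$ with the median of the distribution function

$$F_n(t)=\operatorname{ave}\,\mathbb P\{Y(c+u)\le t\}.$$

**3. Results.** Throughout this section A1–A4, L1 and L2 are in force and $n\to\infty$. Put

$$r_n^2=(k/n)^4+n^{-2}+k^{-d}.$$

PROPOSITION 1. *For large $n$ there is a unique $\mu_n$ with $F_n(\mu_n)=1/2$, and*

$$\mu_n=T(c)+O(h^2)=T(x)+O(h^2+n^{-1}).$$

PROPOSITION 2. *There is a constant $a>0$ such that, for large $n$ and all $t>0$,*

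$$\mathbb P\{|\widehat T_k(x)-\mu_n|>t\}\le2(1+at^2)^{-K/4}. \tag{3.1}$$

Integrating (3.1) gives

$$\mathbb E\{\widehat T_k(x)-\mu_n\}^2\le2\int_0^\infty(1+av)^{-K/4}\,dv=\frac8{a(K-4)}.$$

Together with Proposition 1, this already proves that $\mathrm{MSE}\{\widehat T_k(x)\}=O(r_n^2)$. The next proposition serves to identify the constant.

PROPOSITION 3. *We have*

$$\mathrm{MSE}\{\widehat T_k(x)\}=b_n^2+\frac1{4f_0^2K}+o(r_n^2), \tag{3.2}$$

*where*

$$b_n=\operatorname{ave}T(c+u)-T(x)+\frac{h^2}{3f_0}\langle\nabla T(x),\nabla f(0;x)\rangle. \tag{3.3}$$

Koch's constants are

$$
\begin{aligned}
C_0&=\sup_{y\in J^d}\|\nabla T(y)\|,\\
C_1&=\sup_{|\theta|\le1}\int_{J^d}|\langle v,\nabla^2T(x+\theta hv)v\rangle|\,dv,\\
C_2&=\frac2{f_0}\sup_{|\theta|\le1}\int_{J^d}|\langle v,\nabla T(x)\rangle\langle v,\nabla f(0;x+\theta hv)\rangle|\,dv,\\
\kappa_1&=\max\{C_0^2,\ (2^{-d-1}C_1)^2,\ (2^{-d-1}C_2)^2,\ 2^{-d-1}f_0^{-2}\}.
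\end{aligned}
$$

Although $\kappa_1$ depends on $h$, it stays bounded away from $0$ and $\infty$.

THEOREM 4. *The median smoother satisfies*

$$\mathrm{MSE}\{\widehat T_k(x)\}\le\Big(4+\frac d4\Big)\kappa_1\Big\{\Big(\frac kn\Big)^4+n^{-2}+k^{-d}\Big\}\{1+o(1)\}. \tag{3.4}$$

*For identically distributed errors, $4+d/4$ may be replaced by $1+d/4$. The order of the bound is minimized by the following choices.*

(i) *For $1\le d\le4$, take $k\sim n^{4/(4+d)}$, that is, $h\sim n^{-d/(4+d)}$. Then $\mathrm{MSE}\{\widehat T_k(x)\}=O\{n^{-4d/(4+d)}\}$.*

(ii) *For $d\ge4$, take $k\sim n^{2/d}$, that is, $h\sim n^{(2-d)/d}$. Then $\mathrm{MSE}\{\widehat T_k(x)\}=O(n^{-2})$.*

The constant printed in Koch (1996) is $\kappa_2=2\max\{\kappa_1,(2^{d+1}\kappa_0)^2\}$, where $\kappa_0>0$ is a free parameter of the smooth approximation. Theorem 4 gives the bound with $\kappa_2$ for all sufficiently large $\kappa_0$. It gives it for every $\kappa_0$ if the errors are identically distributed and $d\le4$. In general the bound with $\kappa_2$ is false for small $\kappa_0$, as we now show.

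**4. Discussion and examples.** The proofs in Section 5 do not depend on this section.

EXAMPLE 1 (The constant). Take $x=(1/2,\dots,1/2)$ and $n$ odd, so that each coordinate of $c-x$ is $1/(2n)$. Let $A=3/\sqrt d$, $\eta>0$ and $z_i=y^{(i)}-1/2$. Put $T(y)=\sum_i\tau(z_i)$, where $\tau'(z)=1+\eta\sin(2Az/\eta)$, and take centred normal errors scaled so that $f(0;y)=\exp(A\sum_iz_i)$.

Then $C_0^2\le d(1+\eta)^2$, while $2^{-d-1}C_1$ and $2^{-d-1}C_2$ both tend to $Ad/3=\sqrt d$. Hence $\limsup\kappa_1\le d(1+\eta)^2$. By Proposition 3,

$$\mathrm{MSE}\{\widehat T_k(x)\}=d\Big(2h^2+\frac{\sqrt d}{2n}\Big)^2+\frac1{4K}+o(r_n^2). \tag{4.1}$$

If $k\sim n^{9/10}$, then $\mathrm{MSE}/r_n^2\to4d$. If $d\ge5$ and $h^2\sim4/(n\sqrt d)$, then $\mathrm{MSE}/r_n^2\to(4+d/4)d$. Since $\eta$ is arbitrary, no factor smaller than $4$ is possible in (3.4), which rules out the constant $2\kappa_1$. For $d\ge5$ the factor $4+d/4$ is the best possible.

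Moreover, (4.1) has exact order $r_n^2$ for every $k$ satisfying L1 and L2. No such choice of window therefore improves on the rates in (i) and (ii) for all models.

EXAMPLE 2 (A boundary point). Take $d=1$, $T(y)=y$, $x=1$ and standard normal errors. Let $k$ be even. The truncated window consists of the points $1-i/n$, $0\le i\le k$. Reflecting it about its midpoint and changing the signs of the errors shows that the median is distributed symmetrically about $1-k/(2n)$. Hence $\mathrm{MSE}\ge k^2/(4n^2)$. For $k\sim n^{4/5}$ this lower bound has order $n^{-2/5}$, whereas $r_n^2$ has order $n^{-4/5}$.

EXAMPLE 3 (Unbounded first moments). Take $d=1$, $T=0$ and $x=0$. Let $\phi$ be the standard normal density, let $w(y)=\exp(-y^{-6})$ with $w(0)=0$, and put

$$f(s;y)=(1-y^{16})\phi(s)+y^{16}w(y)\phi\{w(y)s\}.$$

Independent errors with these densities satisfy A1–A4, except that $\mathbb E|\varepsilon_y|$, though finite for each $y$, is unbounded. For $0<|j|\le k$, the error at $j/n$ exceeds $\exp\{(n/k)^6\}$ with probability at least $n^{-16}\int_1^\infty\phi>n^{-16}/7$. If all $2k$ of these errors do so, then so does the median. For $k\sim n^{4/5}$ it follows that

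$$\mathrm{MSE}\ge\exp\{2(n/k)^6\}(7n^{16})^{-2k}\to\infty.$$

Some uniform control of the tails is therefore necessary in A2.

*Comparison with the mean smoother.* The term $\operatorname{ave}T(c+u)-T(x)$ in (3.3) is exactly the bias of the local mean. The remaining term draws the median towards the part of the window where the error density at $0$ is larger. It vanishes for identically distributed errors.

**5. Proofs.** We take $n$ large, and all remainders are uniform in $u\in W$. By A3 and A4,

$$f(s;y)=f_0+O(|s|+\|y-x\|)\quad\text{near }(0,x). \tag{5.1}$$

Hence, for $t$ near $T(x)$, the density of $F_n$ satisfies

$$p_n(t)=\operatorname{ave}f\{t-T(c+u);c+u\}=f_0+O\{|t-T(x)|+h\}. \tag{5.2}$$

We may therefore fix $0<\delta\le1/f_0$, independent of $n$, such that

$$p_n(t)\ge f_0/2\quad\text{for }|t-T(x)|\le2\delta. \tag{5.3}$$

PROOF OF PROPOSITION 1. By A1,

$$s_u:=T(c+u)-T(c)=\langle\nabla T(c),u\rangle+O(h^2).$$

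Since $W=-W$, we have $\operatorname{ave}s_u=O(h^2)$. The symmetry of the errors and (5.1) give

$$\tfrac12-F_n\{T(c)\}=\operatorname{ave}\int_0^{s_u}f(s;c+u)\,ds=f_0\operatorname{ave}s_u+O(h^2)=O(h^2). \tag{5.4}$$

As $T(c)=T(x)+O(n^{-1})$, (5.3) shows that $F_n$ takes the value $1/2$ at exactly one point, and that this point lies within $O(h^2)$ of $T(c)$. □

PROOF OF PROPOSITION 2. Let $S(t)$ be the number of $u\in W$ with $Y(c+u)>\mu_n+t$. Since $K$ is odd,

$$\widehat T_k(x)-\mu_n>t\quad\text{if and only if}\quad S(t)>K/2. \tag{5.5}$$

Fix $t>0$. Put $q_u=\mathbb P\{Y(c+u)>\mu_n+t\}$ and $q=\operatorname{ave}q_u\le1/2$. If $q>0$, take $\lambda=(1-q)/q\ge1$. Markov's inequality for $\lambda^{S(t)}$ and the arithmetic–geometric mean inequality give

$$\mathbb P\{S(t)>K/2\}\le\lambda^{-K/2}\prod_u(1-q_u+\lambda q_u)\le\lambda^{-K/2}(1-q+\lambda q)^K=\{4q(1-q)\}^{K/2}.$$

The resulting bound is trivially true if $q=0$.

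By A2 there is a constant $B\ge\delta$ with $\mathbb E|Y(c+u)-\mu_n|\le B$ for all $u$ and all large $n$. Since $|\mu_n-T(x)|\le\delta$, (5.3) and Markov's inequality give, respectively,

$$1-2q\ge f_0\min(t,\delta),\qquad q\le B/t.$$

Put $a=\{f_0\delta/(8B)\}^2\le(8B)^{-2}$. If $t\le8B$, then $\min(t,\delta)\ge\delta t/(8B)$, so

$$4q(1-q)=1-(1-2q)^2\le1-at^2\le(1+at^2)^{-1/2}.$$

If $t>8B$, then $1+at^2\le t^2/(32B^2)$, so

$$4q(1-q)\le4B/t\le(1+at^2)^{-1/2}.$$

Thus the upper tail is at most $(1+at^2)^{-K/4}$. The same argument applied to $-Y$ bounds the lower tail. □

PROOF OF PROPOSITION 3. Put $Z_n=K^{1/2}\{\widehat T_k(x)-\mu_n\}$ and fix $z\in\mathbb R$. The count $S=S(zK^{-1/2})$ is a sum of $K$ independent indicators. By symmetry and (5.1), their success probabilities tend to $1/2$ uniformly, so $\operatorname{var}S\sim K/4$. By (5.2), $\mathbb ES=K/2-K^{1/2}\{f_0z+o(1)\}$. Lindeberg's central limit theorem applies, since the summands are bounded and the variance diverges. With (5.5) it gives

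$$\mathbb P(Z_n>z)\to1-\Phi(2f_0z),$$

where $\Phi$ is the standard normal distribution function. For $K\ge8$ and $z>0$, (3.1) and Bernoulli's inequality give $\mathbb P(|Z_n|>z)\le2(1+az^2/8)^{-2}$. Hence the $Z_n^2$ are uniformly integrable, and

$$\mathbb EZ_n\to0,\qquad\mathbb EZ_n^2\to(4f_0^2)^{-1}. \tag{5.6}$$

For the bias we evaluate (5.4) more precisely. By (5.2) and Proposition 1, its left side is $f_0\{\mu_n-T(c)\}+o(h^2)$. Put $g=\nabla f(0;x)$. By the mean value theorem and the continuity of $\nabla f$ at $(0,x)$, its integrand is $f(s;c)+\langle g,u\rangle+o(h)$, on an interval of length $O(h)$.

For the first term, pair $u$ with $-u$. Since $f(\cdot;c)$ is even and $s_u+s_{-u}=O(h^2)$, (5.1) gives

$$\operatorname{ave}\int_0^{s_u}f(s;c)\,ds=\tfrac12\operatorname{ave}\int_{-s_{-u}}^{s_u}f(s;c)\,ds=f_0\operatorname{ave}s_u+O(h^3).$$

For the second term, $\operatorname{ave}uu^{\mathsf T}$ is $k(k+1)/(3n^2)$ times the identity matrix, so

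$$\operatorname{ave}\{s_u\langle g,u\rangle\}=\tfrac13h^2\langle\nabla T(x),g\rangle+o(h^2).$$

Therefore $\mu_n-T(x)=b_n+o(h^2)$, and $b_n=O(r_n)$ by Proposition 1. Squaring $\widehat T_k(x)-T(x)=\mu_n-T(x)+K^{-1/2}Z_n$ and taking expectations with (5.6) gives (3.2). □

PROOF OF THEOREM 4. Put $R(v)=T(x+v)-T(x)-\langle\nabla T(x),v\rangle$, so that

$$b_n=\langle\nabla T(x),c-x\rangle+\operatorname{ave}R(c-x+u)+\frac{h^2}{3f_0}\langle\nabla T(x),g\rangle.$$

The first term is at most $C_0\sqrt d/(2n)$ in modulus.

The cubes of side $1/n$ centred at the points $u\in W$ tile $[-h,h]^d$, and the cube centred at $u$ contains $c-x+u$. Since $\nabla R=O(h)$ on these cubes, the second term is a Riemann sum, with error $O(h/n)$, for

$$2^{-d}\int_{J^d}R(hv)\,dv=2^{-d}h^2\int_0^1(1-\theta)\int_{J^d}\langle v,\nabla^2T(x+\theta hv)v\rangle\,dv\,d\theta.$$

This expression is at most $2^{-d-1}C_1h^2$ in modulus.

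The third term equals $2^{-d}h^2f_0^{-1}\int_{J^d}\langle v,\nabla T(x)\rangle\langle v,g\rangle\,dv$, which is at most $2^{-d-1}C_2h^2$ in modulus. By the definition of $\kappa_1$ and the Cauchy–Schwarz inequality,

$$b_n^2\le\kappa_1\Big(2h^2+\frac{\sqrt d}{2n}\Big)^2+o(r_n^2)\le\Big(4+\frac d4\Big)\kappa_1(h^4+n^{-2})+o(r_n^2).$$

Also $(4f_0^2K)^{-1}\le\kappa_1k^{-d}/2$, so (3.4) follows from (3.2). For identically distributed errors $g=0$. Then $2h^2$ may be replaced by $h^2$, and $4+d/4$ by $1+d/4$.

Finally, for every $k$, one of $(k/n)^4$ and $k^{-d}$ is at least $n^{-4d/(4+d)}$. Thus

$$r_n^2\ge\max\{n^{-4d/(4+d)},\,n^{-2}\}.$$

The maximum equals the first entry when $d\le4$ and the second when $d\ge4$. Substitution shows that the choices in (i) and (ii) attain these orders. □
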